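# Counting Chains of Truncated Multiplications

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In exact arithmetic, a chain of rules with multiplicative strengths behaves like a single rule. This fails when certainty factors are integers between $0$ and $m$ and every product is rounded down. One rule can then compute about $0.3m^2$ functions. We ask how many functions a chain can compute, and show that the answer is $2^{m-\Theta(m/\log m)}$. Almost all of these functions need $\Theta(m/\log m)$ rules. They form an exponentially small fraction, on the scale $m/\log m$, of the functions that satisfy the five necessary conditions of Simmons.

We also count the functions that send $m$ to $m-r$. For $r/m$ bounded away from $1$, we find the order of magnitude of the difference between the logarithm of their number and $\log\binom mr$. For $r=m^{\alpha+o(1)}$, with $0<\alpha<1$ fixed, we find that logarithm asymptotically. Its leading coefficient is a piecewise linear function of $\alpha$ with infinitely many flat pieces.

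## CHAPTER ONE: INTRODUCTION

### The problem in practice

In the expert systems studied by Valtorta [1987], a rule multiplies the certainty factor (CF) of its premise by a strength $x\in[0,1]$. A chain of rules can therefore be *chunked*, that is, replaced by one rule, and a single test determines the strength of that rule.

Chapter 10 of that dissertation considers a machine that stores CFs as integers $0,\dots,m$. A rule now computes the *truncated multiplication* $n\mapsto\lfloor xn\rfloor$. Valtorta notes that these functions correspond to Farey fractions, so that there are about $0.3m^2$ of them, and that they are not closed under composition. He asks how hard it is to recognize their compositions.

We ask how many compositions there are. This number measures how much rounding adds to what a chain can express, and how much must be learned in order to identify a chain.

### Earlier work and method

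Valtorta reports five conditions that Charles Simmons proved necessary for $h$ to be a composition:

1. $h(0)=0$.
2. $h(1)=0$, unless $h$ is the identity.
3. $h(n)\le n-2$ for $n\ge2$, unless $h$ is a truncated multiplication.
4. $h(n+1)\le h(n)+1$.
5. $h(a+b)\ge h(a)+h(b)$.

Simmons conjectured that they are sufficient, and Valtorta gives a counterexample with $m=10$.

The functions satisfying conditions 1, 4, and 5 correspond to the *prefix normal words* of Fici and Lipták [2011]. Balister and Gerke [2019] prove that there are $2^{m-\Theta(\log^2m)}$ such words, which gives an upper bound for our problem. We know of no earlier work that counts the compositions themselves.

Compositions of two floor functions are studied in [Lagarias et al., 2016] and [Lagarias and Richman, 2018], where their connection with Beatty sequences is developed. Fraenkel [1994] treats iterates of one floor function. Guihéneuf [2016] studies round-off errors along sequences of discretized linear maps.

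Like Balister and Gerke, we obtain lower bounds from the entropy of a random word. Their word has independent letters. Ours is produced by a random chain, and the main task is to show that each new rule adds almost as much entropy as it should.

### Summary of results

Logarithms are in base 2. Let $N(m)$ be the number of compositions on $\{0,\dots,m\}$, and let $N(m,r)$ be the number of those with $h(m)=m-r$. All estimates are for $m\to\infty$.

**(R1)** $N(m)=2^{m-\Theta(m/\log m)}$ (Theorem 5.2).

**(R2)** For fixed $\delta>0$, uniformly in $1\le r\le(1-\delta)m$,
$$\log N(m,r)=\log\binom mr-\Theta\!\left(\frac{r\log^2(m/r)}{\log m}\right)$$
(Theorem 5.2).

**(R3)** For fixed $0<\alpha<1$ and $r=m^{\alpha+o(1)}$,
$$\log N(m,r)\sim c(\alpha)\,r\log m,\qquad c(\alpha)=\max_{d=2,3,\dots}\frac{\min\{1,(d-1)(1-\alpha)\}}{d}$$
(Theorem 6.1).

**(R4)** Almost every composition needs $\Theta(m/\log m)$ rules and cannot be identified by $m/10$ tests. Among the functions satisfying the conditions of Simmons, the fraction of compositions is $2^{-\Theta(m/\log m)}$ (Corollaries 5.2 and 5.3).

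### Organization of the paper

Chapter 2 ("Modeling") translates chains into binary words. Chapter 3 ("Upper Bounds") gives the easy halves of (R1) and (R2). Chapter 4 ("Random Chains") contains the three lemmas behind the lower bounds. Chapter 5 ("The Number of Compositions") completes (R1), (R2), and (R4). Chapter 6 ("Small Losses") proves (R3).

## CHAPTER TWO: MODELING

### Introduction

This chapter describes a chain as a sieve, in which each rule removes evenly spaced elements from those that are left.

### Chains and words

**Definition 2.1** For $0<\varepsilon\le1$ and integers $n\ge0$, let
$$f_\varepsilon(n)=\lfloor(1-\varepsilon)n\rfloor=n-\lceil\varepsilon n\rceil .$$
A *chain of length $z$* is a sequence of $z$ such functions, called its *rules*, applied one after another. Rules of strength 1 are omitted, and the empty chain computes the identity. A *composition* is the restriction to $\{0,\dots,m\}$ of the function $h$ computed by a chain. Its *loss* is $m-h(m)$.

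**Definition 2.2** The *word* of $h$ has the letter $h(p+1)-h(p)\in\{0,1\}$ in position $p=0,1,\dots$. If this letter is $0$, then $h$ *erases* $p$.

Since $h(0)=0$, a composition is determined by a word of length $m$. Its loss is the number of zeros in that word.

**Lemma 2.1**

(a) $f_\varepsilon$ erases exactly the positions $\lfloor j/\varepsilon\rfloor$, $j=0,1,\dots$. The number of them below $n$ is $\lceil\varepsilon n\rceil$.

(b) The word of $g\circ h$ is obtained from the word of $h$ by replacing its successive ones with the successive letters of the word of $g$.

(c) A chain of length $z$ erases the positions $0,\dots,z-1$.

(d) Putting $s$ copies of $f_{1/m}$ at the start of a chain moves the word of its composition $s$ places to the right, and fills the first $s$ places with zeros.

(e) Given $n\ge1$ and the value of $\lceil\varepsilon n\rceil$, there are at most $n$ possibilities for the restriction of $f_\varepsilon$ to $\{0,\dots,n\}$.

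(f) For $m\ge 2$, chains of length at most $z$ compute at most $m^{2z}$ compositions.

**Proof** The function $f_\varepsilon$ erases $p$ if and only if some integer $j$ satisfies $\varepsilon p\le j<\varepsilon(p+1)$. This gives (a). Part (b) is immediate from the definition. Part (c) holds because $f_\varepsilon(n)\le n-1$ for $n\ge1$. Part (d) holds because $f_{1/m}(n)=\max(n-1,0)$ for $n\le m$.

In (e), $\varepsilon$ ranges over an interval of length $1/n$. On this interval, each of the numbers $\lceil\varepsilon p\rceil$ with $1\le p<n$ changes at most once.

For (f), apply (e) with $n=m$. The value $\lceil\varepsilon m\rceil=m$ gives only the zero function. Counting the identity, there are at most $m(m-1)+2\le m^2$ choices for each of $z$ factors.

(End of proof)

When an input $p$ is fed to a chain, its current value is called its *image*. The point $p$ *dies* at the first step whose rule erases its image, and is *living* until then. By (b), the chain erases $p$ if and only if $p$ dies, and distinct living points have distinct images.

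**Example 2.1** For $m=4$, the word of $f_{1/4}$ is $0111$. Replacing its ones with $0,1,1$ gives $0011$, the word of $f_{1/4}\circ f_{1/4}$. This is the function in Example 10.2 of [Valtorta, 1987], which no single rule computes.

(End of example)

Whenever a loss $1\le r<m$ is given, we write
$$k=m-r,\qquad L=\log(m/r),\qquad B=\binom mr .$$
Recall that $rL\le\log B\le r(L+\log e)$.

## CHAPTER THREE: UPPER BOUNDS

### Introduction

There are few short chains, and a long chain forces its word to begin with many zeros. Both bounds in this chapter come from this alternative.

### Short and long chains

**Theorem 3.1**

(a) $\log N(m)\le m-(1-o(1))\,m/\log m$.

(b) For $1\le r<m$, $\ \log N(m,r)\le\log B-rL^2/(4\log m)+1$.

**Proof** (a) Fix $0<\gamma<1$ and let $z=\lfloor(1-\gamma)m/\log m\rfloor$. A chain may be stopped once the image of $m$ is $0$. The successive images of $m$ under a chain of length $i$ then form a set of $i$ numbers below $m$. Given this set, Lemma 2.1(e) leaves at most $m$ possibilities for each rule. Hence chains of length at most $z$ compute at most
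$$m^z\sum_{i\le z}\binom mi=2^{(1-\gamma+o(1))m}$$
compositions. Longer chains compute at most $2^{m-z}$, by Lemma 2.1(c). Since $\gamma$ is arbitrary, (a) follows.

(b) Let $z=\lfloor rL/(4\log m)\rfloor$. Chains of length at most $z$ compute at most $m^{2z}\le2^{rL/2}\le B\,2^{-rL/2}$ compositions. The word of any other composition begins with $z+1$ zeros. At most $B(r/m)^{z+1}$ words with $r$ zeros do so. Both bounds are at most $B\,2^{-rL^2/(4\log m)}$.

(End of proof)

## CHAPTER FOUR: RANDOM CHAINS

### Introduction

In this chapter, $\varepsilon_1,\dots,\varepsilon_T$ are independent random variables in $(0,\lambda]$, where $\lambda\le1/2$ and $\lambda T\le C$ for a constant $C$. Put
$$D=\lceil\lambda m\rceil,\qquad h_t=f_{\varepsilon_1}\circ\dots\circ f_{\varepsilon_t},\qquad X_t=\prod_{u\le t}(1-\varepsilon_u).$$
Note that the newest rule is applied first. Each rounding loses less than 1, so
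$$X_tn-t\le h_t(n)\le X_tn,\qquad X_t\ge(1-\lambda)^T\ge4^{-C}.\tag{4.1}$$

Let $W_t$ be the shortest prefix of the word of $h_t$ that contains $k$ ones. By (4.1), its length $|W_t|$ is at most $4^C(k+T)$. For a fixed set $P$ of positions, let $\pi_t(P)$ be the probability that $h_t$ erases every element of $P$.

We write $H$ for Shannon entropy. The facts about it that we use are in [Cover and Thomas, 2006, chapter 2].

### The entropy added by one rule

A new rule forces certain letters to be zero. If they were unlikely to be zero by chance, the rule adds much entropy.

**Lemma 4.1** Suppose that $|W_{t-1}|\ge\ell$ with probability at least $1-\eta$. For each $\varepsilon$, let $P_\varepsilon$ be the set of positions erased by $f_\varepsilon$ in some fixed subinterval of $[0,\ell)$. Then
$$H(W_t)-H(W_{t-1})\ \ge\ (1-\eta)\,\mathbb E_\varepsilon\log\frac1{\pi_t(P_\varepsilon)}-1,$$
where $\varepsilon$ has the distribution of $\varepsilon_t$.

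**Proof** For a fixed value of $\varepsilon_t$, Lemma 2.1(b) makes $W_t$ an injective function of $W_{t-1}$, and $|W_t|\ge|W_{t-1}|$. Since $W_{t-1}$ is independent of $\varepsilon_t$, we have $H(W_t\mid\varepsilon_t)=H(W_{t-1})$.

The left side is therefore the mutual information of $\varepsilon_t$ and $W_t$. This is the average over $\varepsilon$ of the relative entropy of the law of $W_t$ given $\varepsilon_t=\varepsilon$ with respect to the unconditional law of $W_t$.

Consider the set of words that have length at least $\ell$ and are zero on $P_\varepsilon$. Its conditional probability $a$ is at least $1-\eta$, and its unconditional probability $b$ is at most $\pi_t(P_\varepsilon)$. By the log sum inequality, the relative entropy is at least
$$a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ \ge\ a\log\frac1b-1 .$$

(End of proof)

### Erasing several positions

The set $P_\varepsilon$ is nearly an arithmetic progression, so one rule can erase all of it. The next lemma shows that a steady drift destroys this alignment. The probability of erasing the whole set is then hardly larger than it would be for independent points.

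Fix $t\le T$ and a set $P$ of at most $D$ positions below $m$, and feed its points to $h_t$. Step $u$, for $u=t,t-1,\dots,1$, applies $f_{\varepsilon_u}$ to their images.

**Definition 4.1** Two points *collide with type $(j,j')$* if, just before some step $u$, their images are $\lfloor j/\varepsilon_u\rfloor<\lfloor j'/\varepsilon_u\rfloor$.

**Lemma 4.2** Let $\gamma>0$, $\ 0\le\kappa_u\le\kappa\le1$, and $0\le\nu_u\le\lambda$. Suppose that the following hold at every step $u$, conditionally on the steps already performed.

(i) Each image is at least 1, and is erased by $f_{\varepsilon_u}$ with probability at most $\kappa_u$.

(ii) Take any two points, with images $p\le q$, and any type $(j,j')$ with which they can collide. Then the step changes $Z=jq-j'p$ into a value $Z'$ whose expectation is at least $(1-\nu_u)Z+\gamma$.

Then
$$\pi_t(P)\le\sigma_t^{|P|}+O(\kappa D^8),\qquad\text{where }\ \sigma_t=1-\prod_{u\le t}(1-\kappa_u).$$
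The implied constant depends only on $C$ and $\gamma$.

**Proof** If two points die at the same step, they collide. It is therefore enough to bound the probabilities of the following two events.

(A) *All points die, at different steps.* We claim that, if $a$ points are living before step $u$, the conditional probability that they all die at different steps is at most $\sigma_u^a$. The proof is by induction on $u$. The claim is clear if $u=0$ (no steps remain) or $a=0$, with $0^0=1$.

Otherwise, let $s\le a\kappa_u$ be the probability that exactly one point dies at step $u$, and write $\sigma=\sigma_{u-1}$. The probability in question is at most
$$(1-s)\sigma^a+s\sigma^{a-1}\le\sigma^a+a\kappa_u(1-\sigma)\sigma^{a-1}\le\bigl(\sigma+\kappa_u(1-\sigma)\bigr)^a=\sigma_u^a .$$

(B) *Two points collide.* Images lie in $[1,m)$, so every type has $1\le j<j'\le D$. Fix two points and a possible type; there are at most $D^4$ choices. Just before a collision of this type,
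$$Z=j\lfloor j'/\varepsilon_u\rfloor-j'\lfloor j/\varepsilon_u\rfloor\in(-D,D).$$
By (i), the probability of such a collision is at most $\kappa$ times the expected number of steps that begin with $|Z|<D$. We show that this expectation is $O(D^4)$.

Let $Y$ be $Z$ divided by the product of the numbers $1-\nu_u$ over the steps already performed. This product lies in $[4^{-C},1]$. By (ii), each increment of $Y$ has conditional mean at least $\gamma$. Moreover,
$$|Z'-Z|=\bigl|j'\lceil\varepsilon_up\rceil-j\lceil\varepsilon_uq\rceil\bigr|\le D^2,\qquad \nu_u|Z|\le\lambda Dm\le D^2 .$$
So the increments of $Y$ are at most $K=2\cdot4^CD^2$ in absolute value. Also, $|Z|<D$ implies $|Y|\le K$.

Condition on the history up to the first time that $|Y|\le K$. If $|Y|\le K$ again $i\ge4K/\gamma$ steps later, then the martingale part of $Y$ has decreased by at least $\gamma i/2$. Its differences are bounded by $2K$, so Azuma's inequality bounds the probability of this by $\exp(-\gamma^2i/(32K^2))$. Summing over $i$ gives an expected number of visits $O(K^2)=O(D^4)$.

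(End of proof)

### A triangular distribution

One distribution supplies both hypotheses of Lemma 4.2 with no error terms.

**Lemma 4.3** Let $\varepsilon$ have density $\varphi(\varepsilon)=2(a-\varepsilon)/a^2$ on $(0,a)$, where $a\le1$. Let $\mu=a/3$ be its mean.

(a) Every position $p\ge1$ is erased by $f_\varepsilon$ with probability at most $\mu$.

(b) For integers $1\le p\le q$ and $1\le j<j'$,
$$\mathbb E\bigl[jf_\varepsilon(q)-j'f_\varepsilon(p)\bigr]\ge(1-\mu)(jq-j'p)+\tfrac12 .$$

**Proof** (a) The probability is
$$\sum_{j\ge1}\int_{j/(p+1)}^{j/p}\varphi(\varepsilon)\,d\varepsilon=\int_p^{p+1}\sum_{j\ge1}\frac j{y^2}\,\varphi(j/y)\,dy .$$
With $v=ay$ and $J=\lfloor v\rfloor$, the last integrand equals $(2a/v^3)\sum_{j=1}^Jj(v-j)$. Put $w=\sqrt{J(J+1)}\le J+\frac12$. Then
$$\sum_{j=1}^Jj(v-j)=w^2\Bigl(\frac v2-\frac{2J+1}6\Bigr)\le w^2\Bigl(\frac v2-\frac w3\Bigr)=\frac{v^3-(v-w)^2(v+2w)}6\le\frac{v^3}6 .$$
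So the integrand is at most $a/3$.

(b) Let $b(n)=\mathbb E\lceil\varepsilon n\rceil-\mu n$ be the mean rounding error. The difference $b(n+1)-b(n)$ is the probability that $n$ is erased, minus $\mu$. By (a), $b$ is nonincreasing for $n\ge1$. Since $\varepsilon$ has a density, $\varepsilon n \bmod 1$ tends to the uniform distribution, and so $b(n)\to1/2$. Hence $b(p)\ge b(q)\ge1/2$. The expectation in (b) equals
$$(1-\mu)(jq-j'p)+j'b(p)-jb(q),$$
and $j'b(p)-jb(q)\ge(j'-j)b(q)\ge1/2$.

(End of proof)

## CHAPTER FIVE: THE NUMBER OF COMPOSITIONS

### Introduction

We now choose the rules so that each erases as many positions as Lemma 4.2 allows. The rules added first, when zeros are still rare, must erase fewer positions than the later ones.

### The lower bound

**Theorem 5.1** Fix $0<\delta<1$. For $1\le r\le(1-\delta)m$, chains of length $O(rL/\log m)$ compute at least $B\,2^{-O(rL^2/\log m)}$ compositions with loss $r$. The constants depend only on $\delta$.

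**Proof** Assume that $m$ is large. Note that $L\ge\delta$, and let $A=48/\delta^2$.

If $L\ge(\log m)/(7A)$, then $\log B=O(rL^2/\log m)$ and $r=O(rL/\log m)$. In this case the single chain made of $r$ copies of $f_{1/m}$ proves the claim.

Otherwise $r\ge m^{6/7}$, and the number
$$T=\lceil ArL/\log m\rceil$$
satisfies $m^{5/6}\le T\le r/4$ and $T=O(m/\log m)$. We must find $B\,2^{-O(TL)}$ compositions, using chains of length $O(T)$.

*(Step 1) The chain.* For $0\le t\le T$, put
$$\rho_t=\frac{r-2T}m\Bigl(\frac tT\Bigr)^2,\qquad x_t=1-\rho_t\ge\delta,\qquad n_t=\frac k{x_t}\le m .$$
For $t\ge1$, let $\varepsilon_t$ have the distribution of Lemma 4.3 with mean $\mu_t=1-x_t/x_{t-1}$. With $\lambda=6r/(\delta mT)$, we have
$$\varepsilon_t\le3\mu_t\le\lambda\frac tT,\qquad \lambda T\le C:=\frac6\delta,\qquad \lambda m\le\frac{\delta\log m}{8L}.\tag{5.1}$$
Thus Chapter 4 applies, with $D=O(\log m)$. We also have
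$$n_t-n_{t-1}=\mu_tn_t\le D,\qquad \log(1/\rho_t)\le L+1+2\log(T/t).\tag{5.2}$$

*(Step 2) The length of $W_t$.* The product $X_t$ has mean $x_t$. Its factors are independent and lie in $[0,1]$, so its variance is at most the sum of their variances, which is at most $T\lambda^2\le C^2/T$.

Let $G_t$ be the event that $|X_t-x_t|\le T/m$. By Chebyshev's inequality, it fails with probability at most $\eta=C^2m^2/T^3=O(m^{-1/2})$. On $G_t$, (4.1) gives
$$x_tn-2T\le h_t(n)\le x_tn+T\qquad(n\le m).$$
Consequently $|W_t|\ge(k-T)/x_t$ on $G_t$. Since $x_Tm=k+2T$, on $G_T$ we have
$$m-3T/\delta\le|W_T|\le m.\tag{5.3}$$

*(Step 3) The entropy added at time $t$.* Let $\ell=\lfloor(k-T)/x_{t-1}\rfloor$ and $p_0=\lceil2\cdot4^CT\rceil$. For $\varepsilon\in(0,3\mu_t)$, let $P_\varepsilon$ be the set of positions in $[p_0,\ell)$ erased by $f_\varepsilon$, and let $d=|P_\varepsilon|$. Since $n_t-\ell+p_0=O(T)$ and $\varepsilon T\le C$, Lemma 2.1(a) gives
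$$\varepsilon n_t-O(1)\le d\le\varepsilon m.\tag{5.4}$$

As in (4.1), the images of the points of $P_\varepsilon$ never fall below $4^{-C}p_0-T\ge1$. By Lemma 4.3, Lemma 4.2 applies with $\kappa_u=\nu_u=\mu_u$, $\kappa=\lambda$, and $\gamma=1/2$. Here $\sigma_t=\rho_t$, so
$$\pi_t(P_\varepsilon)\le\rho_t^{\,d}+O\bigl((\log m)^9/m\bigr).$$

Put $s=t/T$. By (5.1), (5.2), (5.4), and the inequality $s\log(1/s)\le1$,
$$d\log(1/\rho_t)\le\lambda m\,s\bigl(L+1+2\log(1/s)\bigr)\le\frac{\delta(L+3)}{8L}\log m\le\frac12\log m .$$
Hence $\rho_t^{\,d}\ge m^{-1/2}$, and $\pi_t(P_\varepsilon)\le2\rho_t^{\,d}$. Since $\eta\log m\to0$, Lemma 4.1 and (5.4) now give
$$H(W_t)-H(W_{t-1})\ge\bigl(n_t-n_{t-1}-O(1)\bigr)\log(1/\rho_t)-3 .$$

*(Step 4) Summation.* By (5.2), $\sum_{t=1}^T\log(1/\rho_t)\le T(L+1)+2\log(T^T/T!)=O(TL)$. Therefore
$$H(W_T)\ge\sum_{t=1}^T(n_t-n_{t-1})\log(1/\rho_t)-O(TL).$$

Let $\Phi(n)=n\log n-(n-k)\log(n-k)-k\log k$. Then $\Phi(m)\ge\log B$. The derivative $\Phi'(n)=\log\frac n{n-k}$ is decreasing, and $\Phi'(n_t)=\log(1/\rho_t)$. Thus, for $t\ge2$,
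$$\Phi(n_t)-\Phi(n_{t-1})\le(n_t-n_{t-1})\log\frac1{\rho_t}+2D\log\frac t{t-1}.$$
The last terms add up to $O(\log^2m)$. At the lower end, $\Phi(n_1)\le\Phi(k+D)=O(\log^2m)$. At the upper end, $\Phi(m)-\Phi(n_T)\le(m-n_T)\log(1/\rho_T)=O(TL)$. It follows that
$$H(W_T)\ge\log B-O(TL).$$

*(Step 5) Counting.* Let $M$ be the number of values that $W_T$ takes on $G_T$. Since $|W_T|=O(m)$ always,
$$H(W_T)\le1+\log M+O(\eta m),$$
and $\eta m=O(T)$. So $M\ge B\,2^{-O(TL)}$.

Put zeros in front of each of these $M$ words until it has length $m$. By (5.3) and Lemma 2.1(d), the result is the word of a composition with loss $r$, computed by a chain of length $O(T)$. Each result arises from at most $m$ of the words.

(End of proof)

**Theorem 5.2** $N(m)=2^{m-\Theta(m/\log m)}$. For fixed $\delta>0$, uniformly in $1\le r\le(1-\delta)m$,
$$\log N(m,r)=\log B-\Theta(rL^2/\log m).$$

**Proof** The second statement follows from Theorems 3.1(b) and 5.1, since $rL^2/\log m\to\infty$ uniformly in this range. For the first, use Theorem 3.1(a), and Theorem 5.1 with $r=\lfloor m/2\rfloor$, for which $B\ge2^m/(m+1)$.

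(End of proof)

### Chunking, tests, and the conditions of Simmons

**Corollary 5.1** Uniformly in $z\ge1$, chains of length at most $z$ compute $2^{\Theta(\min\{z\log m,\,m\})}$ compositions.

**Proof** Call this number $F(z)$. We have $F(z)\le\min\{m^{2z},2^m\}$. By Theorem 5.1, $F(z_0)\ge2^{m/2}$ for some $z_0=\Theta(m/\log m)$, which settles the case $z\ge z_0$. For $z\le z_0$, cutting chains into pieces gives $F(z_0)\le F(z)^{\lceil z_0/z\rceil}$. Hence $\log F(z)\ge mz/(4z_0)$.

(End of proof)

**Corollary 5.2** All but a fraction $o(1)$ of the compositions $h$ have these two properties.

(a) Every chain that computes $h$ has length $\Theta(m/\log m)$.

(b) Any $\lfloor m/10\rfloor$ tests $(n,h(n))$ are also satisfied by another composition.

**Proof** (a) At most $2^{m/2}$ compositions have a chain of length at most $m/(4\log m)$. At most $2^{m-Km/\log m}$ have a chain of length at least $Km/\log m$. For a large constant $K$, both numbers are $o(N(m))$.

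(b) Let $q=\lfloor m/10\rfloor$. We may assume that the inputs of the tests are distinct and nonzero. The outputs are nondecreasing, so there are at most $\binom mq\binom{m+q}q\le2^{0.96m}$ sets of tests. Each set identifies at most one composition.

(End of proof)

**Corollary 5.3** Among the functions from $\{0,\dots,m\}$ to itself that satisfy the five conditions of Simmons, the fraction of compositions is $2^{-\Theta(m/\log m)}$.

**Proof** Conditions 1, 4, and 5 force increments $0$ or $1$, so at most $2^m$ functions satisfy them.

A binary word is *prefix normal* if no block of consecutive letters has more ones than the prefix of the same length. There are $2^{n-\Theta(\log^2n)}$ such words of length $n$ [Balister and Gerke, 2019, Theorem 1]. The complement of a prefix normal word of length $m-2$ is the word of a nondecreasing superadditive function $g$. The function $h(n)=g(\max(n-2,0))$ then satisfies all five conditions. So at least $2^{m-O(\log^2m)}$ functions satisfy them, and Theorem 5.2 gives the result.

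(End of proof)

## CHAPTER SIX: SMALL LOSSES

### Introduction

When the loss is a fixed power $m^\alpha$, the two terms in Theorem 5.2 have the same order. We now find the leading constant.

Its form has a simple explanation. A rule that erases $d$ positions spends one of them on position $0$. Each of the other $d-1$ can carry about $(1-\alpha)\log m$ bits, but the whole rule carries only about $\log m$ bits. The best value of $d$ is the one that gives the most bits per erased position.

### Approximating a chain

The upper bound uses a discrepancy theorem. A *quadrant* is a set of the form $(-\infty,a]\times(-\infty,b]$. Any $n\ge2$ points in the plane can be colored with two colors so that, in every quadrant, the numbers of points of the two colors differ by $O(\log^{3/2}n)$ [Nikolov, 2017, Theorem 1]. Polylogarithmic bounds go back to Beck [1981]. The halving argument below is standard [Matoušek, 1999].

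**Lemma 6.1** Let $w$ be the power of 2 in $[\log m,2\log m)$. Every set $Q$ of at most $m$ points in the plane has a subset $Q'$ with $|Q'|\le|Q|/\log m$ such that $w|Q'\cap R|$ differs from $|Q\cap R|$ by $O(\log^3m)$ for every quadrant $R$.

**Proof** Color the points, keep the smaller color class, and double the weight of each point kept. Do this $\log w$ times. The errors add up to $O(w\log^{3/2}m)$.

(End of proof)

### The exact exponent

**Theorem 6.1** Fix $0<\alpha<1$, and let $r=m^{\alpha+o(1)}$. Then
$$\log N(m,r)=(c(\alpha)+o(1))\,r\log m,\qquad c(\alpha)=\max_{d=2,3,\dots}\frac{\min\{1,(d-1)(1-\alpha)\}}d .$$

**Proof**

(A) *Lower bound.* Fix $d\ge2$ and $0<\gamma<1/2$. Let $T=\lfloor r/d\rfloor$, and let each $\varepsilon_t$ be uniform on
$$I=\bigl[(d-\tfrac34)/m,\ (d-\tfrac14)/m\bigr].$$
Chapter 4 applies with $\lambda=d/m$, $D=d$, and $C=1$. For large $m$, each rule erases exactly $d$ positions below $m$, all of them below $k$. So $|W_T|=k+dT$. Putting $r-dT$ zeros in front of $W_T$ shows that $\log N(m,r)\ge H(W_T)$.

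For $\varepsilon\in I$, let $P_\varepsilon=\{\lfloor j/\varepsilon\rfloor:1\le j<d\}$. This is the set of positions in $[1,k)$ erased by $f_\varepsilon$. Let $\beta=\Pr(\varepsilon_1>\varepsilon)$, and suppose that $\beta\ge2\gamma$. We check the hypotheses of Lemma 4.2.

A step moves an image by at most $d$. So the image $p$ of the $j$-th point is always $j/\varepsilon+O(r)$, and $j/p=\varepsilon+o(1/m)$. For every $\varepsilon'\in I$,
$$|\varepsilon'p-j|\le j\,|\varepsilon'/\varepsilon-1|+o(1)\le\tfrac12+o(1).$$
Thus $f_{\varepsilon'}$ can erase $p$ only as the position $\lfloor j/\varepsilon'\rfloor$, which requires $j/(p+1)<\varepsilon'\le j/p$. This has probability $O(1/m)$, so (i) holds with $\kappa_u=\kappa=O(1/m)$.

It also follows that the $j$-th and $j'$-th points, where $j<j'$, can collide only with type $(j,j')$. Moreover, $\lceil\varepsilon'p\rceil$ equals $j+1$ if $\varepsilon'>j/p$, and equals $j$ otherwise. The expected change of $Z$ in one step is therefore
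$$j'(j+\beta)-j(j'+\beta)+o(1)=(j'-j)\beta+o(1)\ge\gamma .$$
So (ii) holds with $\nu_u=0$, and
$$\pi_t(P_\varepsilon)=O\bigl((r/m)^{d-1}+1/m\bigr).$$

The condition $\beta\ge2\gamma$ holds for a fraction $1-2\gamma$ of the interval $I$. For the other values of $\varepsilon$ we use $\pi_t(P_\varepsilon)\le1$. Lemma 4.1, with $\ell=k$ and $\eta=0$, gives
$$H(W_T)\ge T\bigl((1-2\gamma)\min\{1,(d-1)(1-\alpha)\}-o(1)\bigr)\log m .$$
Since $\gamma$ and $d$ are arbitrary, the lower bound follows.

(B) *Upper bound.* We encode a composition $h$ with loss $r$. The word of $h$ is determined by the multiset of the values $h(p)$ at its $r$ erased positions, because $h(p)$ is the number of ones before position $p$.

Choose a chain for $h$, and number its steps in the order of application. Let $g_t$ be the function computed by the first $t$ steps. Let $d_t\ge1$ be the number of points below $m$ that die at step $t$, so that $\sum_td_t=r$. Let
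$$Q=\{(p,t):p<m\text{ dies at step }t\}.$$
For $n\le m$, the number $n-g_t(n)$ counts the points of $Q$ in a quadrant. So the set $Q'$ of Lemma 6.1 provides estimates of all these values $g_t(n)$, including the values $h(n)$, within an error $\Delta=O(\log^3m)$.

Call step $t$ *large* if $(d_t-1)L>\log m$, and *small* otherwise. The code has five parts.

1. *The sequence $(d_t)$.* There are at most $2^r$ choices. It determines every $g_t(m)$.

2. *The set $Q'$.* There are at most $(m^2+1)^{r/\log m}=2^{O(r)}$ choices.

3. *The rule at each large step $t$, restricted to $\{0,\dots,g_{t-1}(m)\}$.* By Lemma 2.1(e), there are at most $m$ choices per step.

4. *The value $h(p)$ for each point $p$ that dies at a large step $t$.* The image $a=g_{t-1}(p)$ is known from part 3. Let $n\le m$ be the least input for which the estimate of $g_{t-1}(n)$ is within $\Delta$ of $a$. It exists, because $p$ is such an input. Then $|g_{t-1}(n)-a|\le2\Delta$. Rules do not increase distances, so $|h(n)-h(p)|\le2\Delta$. Thus $h(p)$ is within $3\Delta$ of the known estimate of $h(n)$, and there are at most $6\Delta+1$ choices per point.

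5. *The multiset of values $h(p)$ for the points that die at small steps.* At each step, one dying point has image $0$, and hence $h(p)=0$. There remain $s=\sum_{t\text{ small}}(d_t-1)$ values in $\{0,\dots,k\}$. The number of choices is
$$\binom{k+s}s\le\frac{m^s}{s!}=2^{sL}\,\frac{r^s}{s!}\le2^{sL}e^r .$$

Multiplying these bounds gives
$$\log N(m,r)\le O(r\log\log m)+\max_{(d_t)}\sum_t\min\{\log m,\ (d_t-1)L\}.$$
Since $L=(1-\alpha+o(1))\log m$, each term of the sum is at most $d_t(c(\alpha)+o(1))\log m$, uniformly in $d_t$. The upper bound follows from $\sum_td_t=r$.

(End of proof)

**Example 6.1** Let $d\ge3$ and $\frac1{d-1}\le1-\alpha\le\frac1{d-2}$. The maximum defining $c$ is attained at $d$ or $d-1$, so
$$c(\alpha)=\max\Bigl\{\frac1d,\ \frac{d-2}{d-1}(1-\alpha)\Bigr\}.$$
In particular, $c(\alpha)=1/d$ throughout the interval $\frac1{d-1}\le1-\alpha\le\frac{d-1}{d(d-2)}$. The first pieces are shown in Figure 6.1.

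| $\alpha$ | $c(\alpha)$ | best number of erasures per rule |
|---|---|---|
| $(0,\,1/3]$ | $(1-\alpha)/2$ | 2 |
| $[1/3,\,1/2]$ | $1/3$ | 3 |
| $[1/2,\,5/8]$ | $2(1-\alpha)/3$ | 3 |
| $[5/8,\,2/3]$ | $1/4$ | 4 |
| $[2/3,\,11/15]$ | $3(1-\alpha)/4$ | 4 |

Figure 6.1 The first five pieces of $c(\alpha)$

(End of example)

## CHAPTER SEVEN: CONCLUSION

### Assessment of results

If a chain is evaluated exactly and rounded once, its behavior is described by about $2\log m$ bits. If it is truncated after every rule, the description needs $m-\Theta(m/\log m)$ bits, almost as many as for an arbitrary function with increments $0$ and $1$. The necessary conditions of Simmons thus give the correct exponential growth rate, although almost no function that satisfies them is a composition.

These are statements about exact behavior. A chain of length $z$ stays within $z$ units of the exact product, so a short chain can still be chunked when an error of that size is acceptable.

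### Open problems: the constant

Theorems 3.1 and 5.2 place $(m-\log N(m))\log m/m$ between $1-o(1)$ and a constant. We do not know whether it converges.

### Open problems: strong attenuation and other roundings

The second part of Theorem 5.2 does not cover the range $h(m)=o(m)$. Also, Theorem 3.1 rests on the fact that every rule erases position $0$. This is false when products are rounded up or to the nearest integer, and the corresponding counts remain to be found.
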